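# Key Agreement Is Necessary and Sufficient for Cooperative Bandits against Efficient Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider cooperating bandit learners who have independent private coins and face an adversary that watches their past actions. Bubeck, Li, Peres and Sellke [BLPS20] proved that such an adversary can force linear regret on two players sharing three arms. Their adversary computes the conditional law of each player's next action, which may take exponential time. This leaves open what efficient players can achieve against efficient adversaries.

We show that the answer is governed by public-key cryptography. In common-payoff games, efficient players can attain the centralized regret if and only if key agreement exists. For two players who must choose the same one of $K$ arms, key agreement gives regret $\widetilde O(\sqrt{KT})$. Without it, the regret is $\widetilde\Omega(\min\{T,\sqrt K\,T^{3/4}\})$ for infinitely many horizons. The lower bound turns an eavesdropper into a test that identifies an almost never played joint action, and then raises that action's reward too little for the players to notice. We prove a similar equivalence for multiplayer bandits with player-dependent rewards. In the original model of [BLPS20], key agreement reduces the regret from $\Omega(T)$ to $\widetilde O(m^2K\sqrt T)$ for $m$ players, whereas a random oracle leaves it linear.

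## 1 Introduction

A transmitter and a receiver hop among $K$ radio channels, and data flows only when both choose the same one. They would like to learn which channel is best. A jammer records every hop and then decides which channels to disturb next. If the devices follow a schedule that the jammer can predict, it disturbs the channel they are about to use. If they randomize independently, they miss each other. They hold no common secret, and the jammer hears anything they say. Can they still do nearly as well as the best fixed channel?

A single learner can do so against any adaptive adversary [ACFS02]. A team needs more, because its actions must be both correlated and unpredictable. Given the public history, the players' coins are independent, so the team plays a product distribution. Bubeck, Li, Peres and Sellke [BLPS20, Proposition 3] proved a linear lower bound for multiplayer bandits against adaptive adversaries. Algorithms that use no shared randomness have accordingly assumed an oblivious adversary [ALK20, BLPS20, Gan26].

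That lower bound ignores the cost of computing the product distribution. To our knowledge, the corresponding question for polynomial-time adversaries has not been resolved in either direction. We show that it is equivalent to a central question of cryptography.

**Theorem (informal).** *Efficient players without shared randomness can match the regret of a centralized learner in every common-payoff game, against every efficient adaptive adversary, if and only if key agreement exists. For one family of two-player games, even sublinear regret is equivalent to key agreement.*

In learning theory, cryptographic assumptions usually yield impossibility results. Here they are needed for learning to be possible: any sufficiently good algorithm can be converted into a key-agreement protocol. Table 1 lists the bounds.

| Game | Adversary | Assumption | Regret |
|---|---|---|---|
| Standard | oblivious | none | $\widetilde O(m^{3/2}\sqrt{KT})$ [Gan26] |
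| Standard, $m=2$, $K=3$ | adaptive, unbounded | none | $\Omega(T)$ [BLPS20] |
| Standard | adaptive, efficient | key agreement | $\widetilde O(m^2K\sqrt T)$ (Theorem 3) |
| Standard, $m=2$, $K=3$ | adaptive, polynomially many queries | random oracle only | $\Omega(T)$ (Theorem 3) |
| Coordination, $m=2$ | adaptive, efficient | key agreement | $\widetilde O(\sqrt{KT})$ (Theorem 1) |
| Coordination, $m=2$ | adaptive, efficient | no key agreement | $\widetilde\Omega(\min\{T,\sqrt K\,T^{3/4}\})$ (Theorem 2) |
| Assignment | adaptive, efficient | key agreement | $O(K^3T^{2/3})$ (Theorem 1) |
| Assignment, $m=K=2$ | adaptive, efficient | no key agreement | $\widetilde\Omega(T^{3/4})$ (Theorem 2, Section 7) |

*Table 1. Regret without shared randomness. The games are defined in Section 1.1. Bounds assuming no key agreement hold for infinitely many $T$.*

### 1.1 Model and main results

There are $m\ge2$ labeled players, each with action set $[K]$, where $K\ge2$. Their private coins are independent. In round $t\in[T]$ the adversary, having seen all earlier actions, chooses the rewards. The players then choose $A_t\in[K]^m$ simultaneously. We consider three games.

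- **Team game.** A public list $\mathcal D\subseteq[K]^m$ contains $d\ge2$ joint actions. The adversary chooses $r_t:\mathcal D\to[0,1]$, and all other joint actions pay zero. Every player sees $A_t$ and $r_t(A_t)$. The *coordination game* is the case $\mathcal D=\{(j,\dots,j):j\in[K]\}$.
- **Assignment game.** Here $m\le K$. Player $i$ earns $r_t(i,a)\in[0,1]$ when it is alone on arm $a$, and zero in a collision. It sees its own reward and whether it collided.
- **Standard game.** This is the assignment game with $m<K$ and $r_t(i,a)=r_t(a)$. It is the model of [BLPS20] with collision information.

Let $W_t(a)$ be the payoff of the joint action $a$. It is the common reward in the team game and the sum of the players' rewards otherwise. The regret is
$$
\mathbb E\Big[\max_{a\in[K]^m}\sum_{t=1}^T W_t(a)-\sum_{t=1}^T W_t(A_t)\Big].
$$

The horizon $T$ also serves as the security parameter, and $m,K,d$ are polynomially bounded functions of $T$. *Efficient* means computed by randomized circuits of polynomial size. This convention applies to strategies, adversaries, protocols and eavesdroppers alike. A strategy *achieves regret $R(T)$* if it is efficient and, against each efficient adversary, its regret is at most $R(T)$ for all sufficiently large $T$.

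A *key agreement* is an efficient protocol in which Alice and Bob exchange public messages and output bits $X$ and $Y$, subject to two requirements.

- The probability that $X\ne Y$ is negligible.
- For every constant $c$ and every efficient eavesdropper, the probability of guessing $X$ from the transcript is at most $\frac12+T^{-c}$ for all large $T$.

In an *infinitely-often key agreement*, the last inequality is required only for infinitely many $T$. Logarithms are natural unless a base is shown, and $L=\log^2T$.

**Theorem 1 (Main result).** *The following statements are equivalent.*

1. *Key agreement exists.*
2. *In every team game, some strategy achieves regret $O(\sqrt{dT\log d}+mT^{1/4})$.*
3. *In every assignment game, some strategy achieves regret $O(K^3T^{2/3})$.*
4. *In the coordination game with $m=K=2$, some strategy achieves regret $o(T^{3/4}/\sqrt{\log T})$.*
5. *In the coordination game with $m=2$ and $K=\lceil\sqrt T\log T\rceil$, some strategy achieves regret $o(T)$.*

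The main work is the following converse.

**Theorem 2 (Low regret implies key agreement).** *For each fixed $m\ge2$ there is $c_m>0$ with the following property. Suppose a strategy for the coordination game achieves regret $\varepsilon T$, where*
$$
\varepsilon=c_m\min\Big\{1,\Big(\frac{K^m}{TL^{m-1}}\Big)^{1/(m+2)}\Big\}.\tag{1}
$$
*If $m=2$, then key agreement exists. If $m\ge3$, then infinitely-often key agreement exists.*

For the standard game we prove sufficiency, together with a converse for black-box constructions.

**Theorem 3 (The standard game).**

*(a) If key agreement exists, then some strategy achieves regret $O(m^2K\sqrt{T\log K\log T})$.*

*(b) Let $m=2$ and $K=3$. Suppose each player makes at most $q\ge1$ queries to a public random oracle. Then an adversary with unbounded computation and $O(q^2)$ queries forces regret at least $T/200$.*

**Remarks.**

1. *Larger teams.* With $K=2$, the threshold in Theorem 2 is $T^{1-1/(m+2)}$ up to logarithms. Without infinitely-often key agreement, no exponent below one works for all team sizes.
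2. *Public communication does not help.* The proof of Theorem 2 is unchanged if the players also exchange messages that the adversary reads before choosing the rewards.
3. *Collision information is needed in Theorem 1(3).* Without it, an efficient adversary forces regret $T/4$ whatever cryptography exists (Proposition 10).

### 1.2 Why key agreement is the dividing line

Take $m=K=2$, and suppose the players disagree in about an $\varepsilon$ fraction of the rounds. In a typical round, given the public history, one action is then nearly certain. Say it is action 1. By conditional independence, both players choose action 2 with probability $O(\varepsilon^2)$.

Now add $\Delta$ to the mean of a Bernoulli reward at $(2,2)$. The players sample the altered reward about $\varepsilon^2T$ times, so they cannot detect the change if $\Delta^2\varepsilon^2T\ll1$. Yet they lose about $\Delta T$. Taking $\Delta$ to be a large multiple of $\varepsilon$ gives the threshold $T^{3/4}$.

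A secret key defeats this attack, since it lets both players switch at moments the adversary cannot foresee. We show that without key agreement the attack can be carried out efficiently.

**Why the direct reduction fails.** One could simulate the game as a two-party protocol, take an eavesdropper that predicts the next action, and use it to set the rewards. However, the eavesdropper is accurate only on the simulated histories. Using it changes the rewards, and hence the histories. Finding a new eavesdropper after each round may raise the circuit size to a power each time.

Our attack avoids this circularity because it barely changes what the players see. A single test, built for i.i.d. rewards, remains useful for the whole game.

### 1.3 Related work

**Cooperative bandits.** Against oblivious adversaries, the standard game has regret $\widetilde O(T^{2/3})$ by [ALK20] and $\widetilde O(\sqrt T)$ for two players by [BLPS20]. Gan [Gan26] obtained $\widetilde O(\sqrt T)$ for any number of players, even without collision information. Section 5.1 uses two techniques from that paper: one coordinator moves freely while the followers rely on frozen product weights, and observations are thinned to prescribed rates. Sending a short seed through collisions appears in [BLPS20, Appendix B.4]. For stationary rewards, team games are studied in [CB98, CJJ21, KWS22] and assignment games in [KNJ14, BL18].

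**Cryptography in games and learning.** Using public-key cryptography to correlate players is an established idea [Gos98, DHR00, HPS14], and Section 6 is a routine instance of it. The assumptions needed to replace a mediator are classified in [HNR13]. Nissim, Stemmer and Tsfadia [NST23] derive key agreement from certain attacks on adaptive data analysis.

**Correlation without key agreement.** The work closest to our converse is by Haitner, Nissim, Omri, Shaltiel and Silbak [HNOSS20]. They show that a two-party protocol with one-bit outputs either yields infinitely-often key agreement or, on infinitely many lengths, looks conditionally independent up to any constant additive error. Our two-copy protocol follows their use of von Neumann's trick. We need a different conclusion, in which two polynomially small probabilities multiply. Theorem 3(b) adapts the eavesdropper of [IR89, BM09].

## 2 Overview of the reduction and of the strategies

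### 2.1 From an eavesdropper to a filter

A *filter* is an efficient randomized test applied to a transcript with fresh coins. Suppose a protocol leaves Alice with a bit $x$ and Bob with a bit $y$.

**Lemma A (informal; Lemma 6).** *Suppose key agreement does not exist. If $(1,0)$ and $(0,1)$ have probabilities at most $\alpha$ and $\beta$, and $(0,0)$ has constant probability, then some filter accepts with constant probability, while acceptance together with $(1,1)$ has probability $\widetilde O(\alpha\beta)$.*

Run the protocol twice, and keep the result only if each party's two bits differ. The parties then disagree with probability at most $2\alpha\beta$. Without key agreement, an eavesdropper must be almost as accurate as they are. It can therefore tell which of two transcripts had outcome $(0,0)$ and which had outcome $(1,1)$. The filter generates a reference transcript itself. It accepts if the reference had outcome $(0,0)$ but the eavesdropper attributes $(0,0)$ to the real transcript.

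### 2.2 A learner whose followers rarely receive news

With a shared secret, the players can draw a fresh set of arms in every round. In the standard game the remaining difficulty is that exponential weights change every round, while messages cost regret. We freeze the common distribution during an epoch. The coordinator sometimes moves to a vacant arm, which shifts the team's marginals by a linear function of its private estimates. The gain from this shift cancels the second-order loss from freezing.

**Proposition B (informal; Proposition 7).** *For fixed $m$ and $K$, players with a shared secret obtain regret $\widetilde O(\sqrt T)$ in the standard game against every adaptive adversary.*

### 2.3 Putting it together

For necessity, we apply Lemma A once per additional player and raise one reward on the rounds that the filter accepts. For sufficiency, the players agree on a short key through their actions and expand it with a pseudorandom generator.

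**Open problems.** Does regret $o(T)$ imply key agreement already for $m=K=2$? Does low regret in the standard game imply key agreement outside the random-oracle model? Our attack does not apply there, because the players can avoid collisions while giving every arm substantial probability.

**Organization.** Sections 3 and 4 prove Theorem 2. Section 5 gives strategies that use a shared secret, and Section 6 removes that assumption. Section 7 proves Theorems 1 and 3(a). Appendix A treats missing collision information, and Appendix B proves Theorem 3(b).

## 3 Filters from eavesdroppers

### 3.1 Amplifying weak agreement

We use Yao's XOR lemma in the following form. See Levin's proof in [GNW11], which does not require $X$ to be a function of $Z$.

**Lemma 4 (XOR lemma).** *Let $(Z_i,X_i)_{i\le k}$ be independent copies of a pair $(Z,X)$, where $X$ is a bit. Let $\delta,\sigma\in(0,\frac12)$ satisfy $(1-\delta)^k\le\sigma/2$. Suppose a circuit of size $s$ predicts $X_1\oplus\dots\oplus X_k$ from $(Z_i)_{i\le k}$ with probability at least $\frac12+\sigma$. Then a circuit of size $\mathrm{poly}(s,k,1/\delta,1/\sigma)$ predicts $X$ from $Z$ with error at most $\delta$.*

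**Lemma 5 (An accurate eavesdropper).** *Let an efficient protocol output bits $X,Y$ with $\Pr[X\ne Y]\le p$ for all large $T$, where $1/\mathrm{poly}(T)\le p\le1/8$. If key agreement does not exist, then an efficient eavesdropper predicts $X$ with error at most $pL$ for infinitely many $T$. If infinitely-often key agreement does not exist, this holds for all large $T$.*

*Proof.* Put $k=\lfloor1/(4p)\rfloor\ge1/(8p)$. Let $\Pi'$ run the protocol $k$ times and output the parities $X'$ and $Y'$. Then $\Pr[X'\ne Y']\le1/4$.

Define a further protocol $\Pi''$. Alice draws a uniform output bit $b$, the parties run $\Pi'$ independently $T$ times, and Alice publishes each $X'_j\oplus b$. Bob unmasks these bits with $Y'_j$ and outputs the majority. By Hoeffding's inequality he errs with probability at most $e^{-T/8}$.

By hypothesis, there are a constant $c$ and an efficient eavesdropper that guesses $b$ with probability above $\frac12+T^{-c}$. This holds for infinitely many $T$ under the first hypothesis, and for all large $T$ under the second. Fix such a $T$.

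Replace the masks $X'_j$ by independent uniform bits, one at a time. At the end $b$ is perfectly hidden, so some replacement lowers the success probability by at least $\sigma=T^{-c-1}$. This distinguishes $X'$ from a uniform bit given the transcript of $\Pi'$. Hence a circuit of polynomial size predicts $X'$ with probability at least $\frac12+\sigma$.

Let $\delta=pL$. If $\delta\ge1/2$, a constant guess suffices. Otherwise $(1-\delta)^k\le e^{-L/8}\le\sigma/2$ for large $T$, and Lemma 4 applies. ∎

### 3.2 Multiplying two small probabilities

Consider an efficient protocol with transcript $Z$, after which Alice holds a bit $x$ and Bob holds a bit $y$. Let $N$ be an event that implies $x=y=0$ and can be decided efficiently from both parties' coins. We write $F$ both for a filter and for the event that it accepts $Z$.

**Lemma 6 (Product filter).** *Let $F$ be a filter such that, for all large $T$,*
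$$
\Pr[F,\ x=1,\ y=0]\le\alpha,\qquad \Pr[F,\ x=0,\ y=1]\le\beta,
$$
*where $1/\mathrm{poly}(T)\le\alpha\beta\le1/16$. If key agreement does not exist, there is a filter $F'$ such that, for infinitely many $T$,*
$$
\Pr[F',\ x=y=1]\le\alpha\beta L,\qquad \Pr[F',\ N]=\tfrac12\Pr[F,\ N]^2.\tag{2}
$$
*If infinitely-often key agreement does not exist, then (2) holds for all large $T$.*

*Proof.* *The two-copy protocol.* Alice and Bob run two independent copies, indexed by 1 and 2. Alice applies $F$ to both transcripts and announces the results $F_1,F_2$. She announces whether $x_1\ne x_2$, and Bob announces whether $y_1\ne y_2$. If all four announcements are positive, they output $x_1$ and $y_1$. Otherwise both output 0.

They disagree only if both copies pass $F$, one has outcome $(1,0)$, and the other has outcome $(0,1)$. This has probability at most $2\alpha\beta$. Lemma 5 gives an eavesdropper with error at most $2\alpha\beta L$ on the stated values of $T$. By fixing its coins we may take it to be deterministic.

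Let $g(Z_1,Z_2)$ be its guess when all announcements are positive. The following two events are disjoint, and the eavesdropper errs on both:
$$
\begin{aligned}
E_1&=\{F_1,\ F_2,\ x_1=y_1=1,\ N_2,\ g(Z_1,Z_2)=0\},\\
E_2&=\{F_1,\ F_2,\ N_1,\ x_2=y_2=1,\ g(Z_1,Z_2)=1\}.
\end{aligned}
$$
Thus $\Pr[E_1]+\Pr[E_2]\le2\alpha\beta L$.

*The filter.* Define
$$
w(z,z')=\tfrac12\mathbf 1\{g(z,z')=0\}+\tfrac12\mathbf 1\{g(z',z)=1\},
$$
so that $w(z,z')+w(z',z)=1$. Given $Z_1$, the filter $F'$ simulates both parties in an independent second copy and applies $F$ to both transcripts. If $F_1$, $F_2$ and $N_2$ all hold, it accepts with probability $w(Z_1,Z_2)$. Otherwise it rejects.

Exchanging the two copies in the second term of $w$ gives
$$
\Pr[F',\ x_1=y_1=1]=\tfrac12\Pr[E_1]+\tfrac12\Pr[E_2]\le\alpha\beta L.
$$
By exchangeability and $w(z,z')+w(z',z)=1$,
$$
\Pr[F',\ N_1]=\mathbb E\big[\mathbf 1\{F_1,N_1,F_2,N_2\}\,w(Z_1,Z_2)\big]=\tfrac12\Pr[F,\ N]^2.\qquad∎
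$$

## 4 An attack that the players cannot detect

*Proof of Theorem 2.* Define $\kappa_1=1/4$ and $\kappa_{i+1}=\kappa_i^2/2$. Put $\kappa=\kappa_m$ and $c_m=\kappa/(16m)$. Assume that a strategy achieves regret $\varepsilon T$ and that the asserted kind of key agreement does not exist. Throughout, $T$ is large.

*Step 1: the reference game.* Let all rewards on $\mathcal D$ be independent fair bits. A round in which the players are not unanimous costs $1/2$ in expectation against any fixed element of $\mathcal D$. Hence, for a uniform round $t\in[T]$,
$$
\Pr[A_t\text{ is not unanimous}]\le2\varepsilon.
$$

Let $Z_t$ consist of $t$ and the joint actions and received rewards before round $t$. For any split of the players into two groups, Alice and Bob can simulate the game with transcript exactly $Z_t$. Alice announces $t$. In each earlier round, each party announces its group's actions and Alice draws and announces the received reward. Each party then computes its group's part of $A_t$ privately.

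*Step 2: a target action.* For $j\in[K]$, let $u_j$ be the probability that some but not all players choose $j$ in the uniform round. Then $\sum_ju_j\le2m\varepsilon$. At most one action is chosen unanimously with probability above $1/2$. At least $K/2$ actions remain, so one of them satisfies
$$
u_j\le u:=4m\varepsilon/K.
$$
Fix this $j$. Write $\mathbf j=(j,\dots,j)$ and $X_i=\mathbf 1\{A_{i,t}=j\}$, and let $N$ be the event that all $X_i$ vanish. Then $\Pr[N]\ge\frac12-2\varepsilon\ge\kappa_1$. By (1), we also have $1/\mathrm{poly}(T)\le u\le T^{-1/(m+2)}$.

*Step 3: adding one player at a time.* Put $\alpha_i=u^iL^{i-1}$, and let $F^{(1)}$ accept every transcript. We construct filters satisfying
$$
\Pr[F^{(i)},\ X_1=\dots=X_i=1]\le\alpha_i,\qquad \Pr[F^{(i)},\ N]\ge\kappa_i\qquad(2\le i\le m).\tag{3}
$$
Given $F^{(i)}$ with $i<m$, let Alice simulate players $1,\dots,i$ and let Bob simulate the others. Set $x=X_1\cdots X_i$ and $y=X_{i+1}$.

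If $x\ne y$, then some but not all players choose $j$. Therefore $\Pr[x=0,y=1]\le u$. Moreover $\Pr[F^{(i)},x=1,y=0]\le\alpha_i$, by the same observation when $i=1$ and by (3) when $i\ge2$. For large $T$ we have $\alpha_iu\le1/16$. Lemma 6 now gives $F^{(i+1)}$, since $\alpha_iuL=\alpha_{i+1}$.

For $m=2$ we apply Lemma 6 once, and (3) holds for infinitely many $T$. For $m\ge3$ every application holds for all large $T$. Because $m$ is fixed, $F=F^{(m)}$ is efficient in both cases. Fix a large $T$ for which (3) holds.

*Step 4: the adversary.* Let $\Delta$ be the power of two in $(2\varepsilon/\kappa,\,4\varepsilon/\kappa]$. Then $\Delta\le1/4$. In round $t$ the adversary applies $F$ to $Z_t$ and obtains a bit $\phi_t$. It draws $r_t(\mathbf j)$ from the Bernoulli law with mean $\frac12+\Delta\phi_t$. All other rewards on $\mathcal D$ remain fair bits. This adversary is efficient.

Let $P_1$ be the resulting joint law of the players' coins, the bits $\phi_t$, the actions and the received rewards. Let $P_0$ be the corresponding law in the reference game, where the bits $\phi_t$ are computed but not used. The conditional laws differ only in the reward received when $\phi_t=1$ and $A_t=\mathbf j$. The divergence in such a round is $-\frac12\log(1-4\Delta^2)\le4\Delta^2$.

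The chain rule takes expectations under $P_0$, where (3) applies. Together with (1), it gives
$$
\mathrm{KL}(P_0\,\|\,P_1)\le4\Delta^2T\alpha_m
\le\frac{64(4m)^m}{\kappa^2}\cdot\frac{\varepsilon^{m+2}TL^{m-1}}{K^m}
\le\frac{64(4m)^m}{\kappa^2}\,c_m^{m+2}\le\frac{\kappa^2}2.
$$
By Pinsker's inequality, the total variation distance is at most $\kappa/2$.

*Step 5: the regret.* Let $H\in[0,T]$ count the rounds with $\phi_t=1$ and $A_t\ne\mathbf j$. By (3), $\mathbb E_{P_0}H\ge\kappa T$, so $\mathbb E_{P_1}H\ge\kappa T/2$. Given the past, $\phi_t$ and $A_t$, the expected regret against $\mathbf j$ is nonnegative in every round. It is at least $\Delta$ in the rounds counted by $H$. The total regret is therefore at least $\Delta\kappa T/2>\varepsilon T$. This happens for infinitely many $T$, a contradiction. ∎

## 5 Learning with a shared secret

A *keyed strategy* uses a fresh block of shared random bits in each round. In this section the adversary is computationally unbounded, but it chooses $r_t$ before the shared and private coins of round $t$ are drawn. Write $\mathbb E_t$ for expectation given the past and $r_t$.

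Messages are sent as follows. In a team game, a player sends a bit by choosing action 1 or 2. In the other two games, each player $i$ waits on arm $i$. The sender joins the receiver to send 1 and stays in place to send 0. Either way a bit takes one round, and the adversary cannot alter it. Rounds not used for communication are *learning rounds*.

### 5.1 The standard game

**Proposition 7.** *For $2\le m<K$, an efficient keyed strategy for the standard game has regret $O(m^2K\sqrt{T\log K\log T})$. For a single player, the same strategy has regret $O(\sqrt{KT\log K})$.*

*Proof.* Player 1 is the coordinator and the others are followers. Fix $\eta>0$ such that $\gamma=8\eta K\le1/2$. For $v\in\mathbb R^K$ and $S\subseteq[K]$, write $v(S)=\sum_{a\in S}v_a$.

*The frozen distribution.* At the start of an epoch all players know a score vector $z$, initially zero. Let $Q(S)\propto e^{\eta z(S)}$ on the $m$-subsets of $[K]$. Let $\theta$ and $V$ be the mean and covariance matrix of the indicator vector of $S\sim Q$.

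For $a\ne b$, put $c_{ab}=-V_{ab}$ and $s_{ab}=Q(a\in S,\ b\notin S)>0$. In terms of the joint law $P$ of the two indicators, $c_{ab}=P_{10}P_{01}-P_{11}P_{00}$. This is a positive multiple of $e_{m-1}^2-e_{m-2}e_m$, where $e_k$ is the elementary symmetric polynomial of degree $k$ in the other weights. Newton's inequalities make it nonnegative. Since $|S|$ is constant, the rows of $V$ sum to zero. Hence
$$
0\le c_{ab}\le s_{ab},\qquad \sum_{a\ne b}c_{ab}\le\theta_b,\qquad (Vv)_b=\sum_{a\ne b}c_{ab}(v_b-v_a).\tag{4}
$$
Put $\pi_a=\gamma/K+(1-\gamma)\theta_a/(2m)$. The players choose an integer $M_a\in[1/\pi_a,2/\pi_a]$ by a common deterministic rule. Then
$$
M_a\le\frac1{4\eta},\qquad \theta_aM_a\le8m.\tag{5}
$$

*A learning round.* The coordinator holds a vector $G\ge0$, reset to zero at each epoch start. Shared coins select one of three round types: *explore*, *stay* and *move*, with probabilities $\gamma$, $(1-\gamma)/2$ and $(1-\gamma)/2$. They also select an $m$-set $S$, uniformly in an explore round and from $Q$ otherwise. The arms of $S$ are assigned to the players in uniformly random order.

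Followers play their assigned arms. So does the coordinator, except in a move round. There, if assigned $a$, it moves to each $b\notin S$ with probability
$$
4\eta m\,\frac{c_{ab}}{s_{ab}}\,(G_b-G_a)_+.
$$
An epoch continues only while $\|G\|_1\le1/(4\eta m)$, so by (4) these probabilities sum to at most one. No collision occurs.

Conditional on not exploring, a move from $a$ to $b$ has probability $2\eta c_{ab}(G_b-G_a)_+$. By (4), the occupied arms then have marginals
$$
x_t=\theta+2\eta VG,\qquad 0\le x_t\le2\theta.\tag{6}
$$

The probability that the round is not a move round and the coordinator plays $a$ is $\pi_a$. In that event it sets $y_t(a)=1$ with probability $r_t(a)/(\pi_aM_a)$. In all other cases $y_t(a)=0$. It then adds to $G$ the vector
$$
g_t(a)=M_a\,(y_t(a)+\eta),
$$
which carries the optimistic bias of Exp3.P [ACFS02]. By (5),
$$
\mathbb E_tg_t(a)=r_t(a)+\eta M_a\le2,\qquad \mathbb E_tg_t(a)^2\le3M_a,\qquad \|g_t\|_1\le\frac1{2\eta}.\tag{7}
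$$

*Ending an epoch.* Once $\|G\|_1>1/(4\eta m)$, the coordinator collides with players $2,\dots,m$ in the next $m-1$ rounds, in that order. The followers keep using the old rule during these rounds, so the coordinator knows their arms. Each follower infers the end of the epoch from its label and the time of its collision.

The coordinator then sends each follower the epoch's $K$ counts $\sum_ty_t(a)$. With the epoch length, these determine $G$, and all players replace $z$ by $z+G$. The exchange takes $B=(m-1)(1+K\lceil\log_2(T+1)\rceil)$ rounds. By (7), the expected number of exchanges is at most $4\eta m\cdot2KT$. They contribute at most $8\eta m^2KBT$ to the regret.

*The potential.* Let $G_t$ be the value of $G$ before round $t$, and let $G$ now denote its final value in an epoch. Then $\eta\|G\|_1\le\frac14+\frac12$. Using $e^v\le1+v+v^2$ for $v\le1$, and then expanding the quadratic form, we get
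$$
\frac1\eta\log\mathbb E_{S\sim Q}e^{\eta G(S)}
\le\langle\theta,G\rangle+\eta G^\top VG
=\sum_{t}\Big(\langle\theta+2\eta VG_t,\,g_t\rangle+\eta g_t^\top Vg_t\Big),
$$
where $t$ ranges over the epoch's learning rounds. The first term in the sum is $\langle x_t,g_t\rangle$. By (4) and $g_t\ge0$, we have $g_t^\top Vg_t\le\sum_a\theta_ag_t(a)^2$.

The left sides telescope over the epochs, including the last unfinished one. Summing over all learning rounds, with $\theta$ taken from the epoch of round $t$, gives
$$
\max_S\sum_tg_t(S)\le\frac{m\log K}\eta+\sum_t\Big(\langle x_t,g_t\rangle+\eta\sum_a\theta_ag_t(a)^2\Big).
$$
By (5)–(7), each summand on the right has conditional mean at most $\langle x_t,r_t\rangle+40\eta mK$. The team's conditional mean payoff is at least $\langle x_t,r_t\rangle-8\eta mK$.

*The comparator.* We have $\mathbb E_te^{\eta(r_t(a)-M_ay_t(a))}\le1+\eta^2M_a$. Thus $\exp\big(\eta\sum_t(r_t(a)-g_t(a))\big)$ is a supermartingale for each arm. By Jensen's inequality,
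$$
\mathbb E\max_a\sum_t(r_t(a)-g_t(a))\le\frac{\log K}\eta.
$$
Altogether, the regret is at most
$$
\frac{2m\log K}\eta+\eta m\Lambda T,\qquad \Lambda=K(48+8mB).
$$
Let $\eta$ be the largest power of two not exceeding $\sqrt{\log K/(\Lambda T)}$. The regret is then $O(m\sqrt{\Lambda T\log K})$, which gives both claims because $B=0$ when $m=1$. If this choice violates $\gamma\le1/2$, then $T<6K\log K$ and the trivial bound $mT$ suffices.

*Efficiency.* All scores are dyadic rationals of polynomial length. The usual recursion for elementary symmetric polynomials evaluates $\theta$, $V$ and $s_{ab}$, and samples from $Q$, in polynomial time. Performing each random draw to accuracy $2^{-T}$ changes the regret by $o(1)$. ∎

### 5.2 The assignment game

Here we combine label-efficient prediction [CLS05] with the perturbed leader [KV05].

**Proposition 8.** *An efficient keyed strategy for the assignment game has regret $O(K^3T^{2/3})$.*

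*Proof.* Identify a matching with its incidence matrix in $\{0,1\}^{m\times K}$. Since rewards are nonnegative, some best joint action is a matching. Put $\gamma=1/\lceil T^{1/3}\rceil$ and $h=\lceil\sqrt{m\gamma T}\rceil$. The players keep a common integer matrix $C$, initially zero.

With probability $\gamma$, a learning round explores. Player $i$ plays arm $i+s$ modulo $K$, for a shared uniform shift $s$. It rounds its reward randomly to a bit with the same mean and sends the bit to every other player. Let $y_t$ be the matrix holding these bits at the played entries, and let $y_t=0$ in other rounds. All players add $y_t$ to $C$. Thus $\mathbb E_ty_t=\gamma r_t/K$ in every learning round.

In the remaining learning rounds, they play a maximum-weight matching for $C+\nu$, with a fixed tie-breaking rule. Here $\nu$ is fresh, shared and uniform on $\{0,\dots,h-1\}^{m\times K}$. Let $x_t$ be the mean of this matching over $\nu$.

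For fixed $\nu$, the be-the-leader inequality says that the leaders computed after each update have regret at most $mh$ for the sequence $(y_t)$. One update changes the law of $C+\nu$ by at most $m/h$ in total variation, and a matching earns between $0$ and $m$ from $y_t$. Both facts hold for every sequence of updates. Therefore
$$
\mathbb E\max_x\sum_t\langle x-x_t,y_t\rangle\le mh+\frac{m^2\gamma T}{h}\le3m^{3/2}\sqrt{\gamma T}.
$$
The martingale $\sum_t(y_t-\gamma r_t/K)$ has expected squared Euclidean norm at most $m\gamma T$, and every matching has norm $\sqrt m$. Also, $x_t$ is determined by the past. Hence, over the learning rounds,
$$
\mathbb E\max_x\sum_t\langle x-x_t,r_t\rangle\le\frac K\gamma\,(3m^{3/2}+m)\sqrt{\gamma T}.
$$
Exploration and communication add at most $m^3\gamma T$. The claim follows because $m\le K$. ∎

## 6 Initialization

**Lemma 9 (Removing the shared secret).** *Suppose key agreement exists and an efficient keyed strategy has regret at most $R$. Then a strategy without shared randomness achieves regret $R+mT^{1/4}+1$ in a team game, and $R+m^2T^{1/4}+1$ in the other two games.*

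*Proof.* Key agreement implies one-way functions [IL89], and hence pseudorandom generators of any polynomial stretch [HILL99]. Put $\lambda=\lceil T^{a}\rceil$ for a constant $a>0$.

Player 1 draws a uniform seed of $\lambda$ bits. With each other player it runs key agreement $\lambda$ times at security parameter $\lambda$, and then sends the seed masked by the resulting bits. For small enough $a$, this takes at most $T^{1/4}$ rounds per player when $T$ is large. The players expand the seed and run the keyed strategy on the remaining rounds.

Fix an efficient adversary, and modify the experiment in three stages.

1. Give every player the seed of player 1. By correctness, this changes the execution with negligible probability.
2. Replace the masks, one bit at a time, by independent uniform bits. By secrecy, each change is computationally indistinguishable. The seed is now independent of all initialization messages.
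3. Replace the generator's output by a uniform string. This change is also computationally indistinguishable.

The whole experiment has size polynomial in $\lambda$. The realized regret lies in $[-mT,mT]$ and is efficiently computable, by enumerating $\mathcal D$ or finding a maximum-weight matching. Its expectation therefore changes by a negligible amount.

The final experiment is an initialization followed by the keyed strategy. The bound $R$ applies to the shortened horizon, as one sees by appending rounds with zero rewards. Each initialization round costs at most $1$ in a team game and at most $m$ otherwise. ∎

## 7 Proof of the main theorem

*Proof of Theorem 1.* *(1) implies (2).* In a team game every player sees the reward. With shared coins, all players can therefore simulate the same single-player learner of Proposition 7 on the $d$ elements of $\mathcal D$. Apply Lemma 9.

*(1) implies (3).* Combine Proposition 8 with Lemma 9.

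*(2) implies (4) and (5).* In these games $d=K$. The regret bounds are $O(\sqrt T)$ and $O(T^{3/4}\log T)$, respectively.

*(3) implies (4).* Take the assignment game with $m=K=2$, and exchange the names of the second player's arms. The two matchings become $(1,1)$ and $(2,2)$, and a collision becomes a disagreement. Given rewards for the coordination game, pay both players $r_t(j,j)$ in the matching $(j,j)$. Each player can compute its feedback in this assignment game from its feedback in the coordination game. The regret in the assignment game is exactly twice that in the coordination game, which is therefore $O(T^{2/3})$.

*Each of (4) and (5) implies (1).* Apply Theorem 2 with $m=2$. For $K=2$, the threshold $\varepsilon T$ is of order $T^{3/4}/\sqrt{\log T}$. For $K=\lceil\sqrt T\log T\rceil$, it equals $c_2T$. ∎

*Proof of Theorem 3(a).* Combine Proposition 7 with Lemma 9. ∎

## Appendix A: Missing collision information

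Without collision information, the adversary can impersonate a player. The argument resembles the scenario proofs of [FLM86].

**Proposition 10.** *Consider the assignment game with $m=K=2$, where each player sees only its own reward. For every efficient strategy, an efficient adversary forces regret at least $T/4$.*

*Proof.* Call the players Alice and Bob, with actions $A_t$ and $B_t$. Rename Bob's arms as in Section 7, so that a collision means $A_t\ne B_t$. The adversary runs a copy of Alice with independent coins. When the copy chooses $A'_t$, the adversary sets
$$
r_t(\text{Alice},j)=\mathbf 1\{j\ne A'_t\},\qquad r_t(\text{Bob},j)=\tfrac12\mathbf 1\{j=A'_t\}.
$$
Alice observes $\mathbf 1\{A_t=B_t\ne A'_t\}$, and Bob observes $\frac12\mathbf 1\{A_t=B_t=A'_t\}$. After the round, the adversary gives the copy the observation $\mathbf 1\{A'_t=B_t\ne A_t\}$.

This system is symmetric in Alice and her copy. Hence $\Pr[A_t=B_t\ne A'_t]\le\frac12\Pr[A_t\ne A'_t]$. The team's expected payoff in round $t$ is thus at most
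$$
\tfrac12\Pr[A_t\ne A'_t]+\tfrac12\Pr[A_t=A'_t]=\tfrac12.
$$
The payoffs of the two matchings sum to $3/2$ in every round, so the better one earns at least $3T/4$. ∎

## Appendix B: The random-oracle lower bound

We use the heavy-query argument of Barak and Mahmoody [BM09]. We give it in full because our eavesdropper also sends rewards back to the players.

*Proof of Theorem 3(b).* The oracle has a finite domain and independent uniform answers. Put $\rho=10^{-4}$. Precede each round by $2q$ steps, $q$ for each player, in each of which that player makes at most one query.

A player's *view* consists of its coins and its queries with their answers. The adversary is deterministic. Its view $U$ consists of the past actions and rewards, and its own set $P$ of queries with their answers. Two player views are *compatible* if they share no query outside $P$. A moment is *clean* if the actual views are compatible.

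Let $D$ be the current law of the two views, given $U$ and cleanliness. Before each step and each choice of rewards, the adversary repeatedly queries a point outside $P$ that occurs in some view with $D$-probability at least $\rho/q$. It updates $D$ after each query and stops when no such point remains. If cleanliness has conditional probability zero, it makes no query and uses arbitrary fixed rewards.

*Near independence.* Oracle answers on disjoint sets are independent. Therefore $D$ is a product law $\mu_1\otimes\mu_2$ conditioned on compatibility. We may assume that $\mu_i$ has the same support as the marginal $D_i$. Let $s$ be the product probability of compatibility. For a view $v$, let $f(v)$ be the probability that an independent draw from the other factor is compatible with $v$. Then $D_i(v)=\mu_i(v)f(v)/s$.

Suppose the adversary has stopped querying, and fix a view $v$ of player 1. It has at most $q$ queries, so a draw from $D_2$ is incompatible with $v$ with probability at most $\rho$. Since $D_2\le\mu_2/s$, we get $f(v)/s\ge1-\rho$. By symmetry, $D_i\ge(1-\rho)\mu_i$ for both players. It follows that
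$$
1-f(v)\le\frac{\rho}{1-\rho}\le2\rho
$$
for every view. In particular, $D$ is within $2\rho$ of $\mu_1\otimes\mu_2$ in total variation.

*Cleanliness and the number of queries.* Given one player's view, any fixed point outside $P$ lies in the other view with $D$-probability at most
$$
\frac{\rho/q}{(1-\rho)(1-2\rho)}\le\frac{2\rho}q.
$$
Only a player's query to such a point can end cleanliness. The players make at most $2q$ queries, so all moments are clean except with probability $4\rho$.

Each adversary query at a clean moment hits a player's query with conditional probability at least $\rho/q$, and there are at most $2q$ hits. The expected number of such queries is therefore at most $2q^2/\rho$. By Markov's inequality, the adversary makes at most $2q^2/\rho^2$ queries, except with probability $5\rho$.

*The rewards.* We compare the players with the average of the three pairs of arms. If their next actions collide with $D$-probability at least $0.005$, let every arm pay 1. The conditional regret is then at least $0.01$.

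Otherwise, under the product law, some player chooses one arm with probability at least $0.85$. Indeed, if not, each player would have two arms of probability above $0.075$. These pairs of arms intersect, so the collision probability would exceed $0.075^2>0.005+2\rho$. Let the likely arm pay 0 and the other arms pay 1. The average pair earns $4/3$, while the team's conditional mean payoff is at most $1.16$.

Regret in a single round lies in $[-2,2]$. Unclean moments thus cost the adversary at most $8\rho T$. Stopping its queries at $2q^2/\rho^2$, and using arbitrary rewards afterwards, costs at most $20\rho T$. The regret is at least
$$
\big(0.01(1-4\rho)-28\rho\big)T\ge T/200.\qquad∎
$$
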